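# Lower bounds for the normal approximation of irregularly observed long memory processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a discrete-time long memory linear process with a finite third moment at the times of an independent renewal process, and we measure the Kolmogorov distance between the normalized sample mean and the normal law. Suppose that the gaps have infinite mean and that the observed process still has long memory. Then, for every gap distribution and every deterministic normalization, the distance exceeds $(\log n)^{-2-\varepsilon}$ infinitely often. This follows from an integral test, which we show to be sharp among slowly varying rates. For non-constant gaps with a finite mean, or with a regularly varying tail of negative index, we find the exact order of the distance for Gaussian innovations, and its order up to an additive $n^{-1/2}$ otherwise. We also determine, up to absolute constants, how far the Normal Variance Mixture limit of Ould Haye and Philippe is from being normal.

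## 1 Introduction

Many time series are recorded at uneven times, and the times themselves may be lost or withheld. A standard model for such data is
$$Y_k=X_{T_k},\qquad T_k=\Delta_1+\cdots+\Delta_k,\tag{1}$$
where $X$ is stationary and $T$ is an independent renewal process. When $X$ has long memory with parameter $d$, Philippe and Viano (2010) showed that gaps with infinite mean can weaken or destroy the memory. Philippe et al. (2021) obtained Gaussian limits for gaps with finite mean.

Ould Haye and Philippe (2025) found the limit of the normalized sample mean when $X$ is linear. It is normal if the gaps have a finite mean, or a regularly varying tail of index $-\alpha$ with $0<\alpha\le1-2d$ or $\alpha=1$. For $1-2d<\alpha<1$ it is a Normal Variance Mixture (NVM) $\sqrt{Z(\alpha,d)}\,N$, which tends to the normal law at both ends of this interval. Ould Haye and Philippe (2026) extended the limit theorem to continuous time. Neither paper gives a rate in $n$, and we know of none for heavy tailed gaps.

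Here we ask how accurate the normal approximation can be. Throughout, the innovations have a finite third moment. If the sum is divided by its conditional standard deviation, which requires the sampling times, the error is $O(n^{-1/2})$ uniformly over all gap distributions. Deterministic normalizations behave very differently. Let $\delta_n^*$ be the smallest error that they can achieve. Whenever the gaps have infinite mean and $Y$ has non-summable covariances, we prove that
$$\sum_n\frac{\sqrt{\delta_n^*}}{n}=\infty .$$
No regularity of the tail is needed. Conversely, every slowly varying null rate allowed by this test is attained by some gap distribution.

We also find the order of the error for all the non-constant gap distributions of Ould Haye and Philippe (2025), up to an additive $n^{-1/2}$ if $X$ is not Gaussian. For Pareto tails the order is $(\log n)^{-2}$ at $\alpha=1-2d$ and $(\log n)^{-1}$ at $\alpha=1$. For Gaussian $X$ there is a further transition at $\alpha=\frac23(1-2d)$, which the limit theorem does not detect. Inside the NVM region we determine the distance from the limit to the normal law. We do not study the speed of convergence to the NVM itself.

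Several ingredients have precedents. Upper bounds for the distance from a normal scale mixture to the normal law go back to Heyde and Leslie (1976) and Hall (1979). Two-sided rates up to $n^{-1/2}$ are developed for independent sums in Hall (1982). Our conditional variance is a long range analogue of a self-intersection local time, whose variance was studied by Deligiannidis and Utev (2010, 2015). The factor $2/3$ matches the renormalization threshold of Chen and Rosen (2010) for Riesz potentials of symmetric stable processes.

Section 2 estimates the fluctuations of the conditional variance. Section 3 states and proves the main theorem. Two lemmas are proved in Section 4.

## 2 Fluctuations of the conditional variance

Let $(X_t)_{t\in\mathbb Z}$ be centered and covariance-stationary, with
$$\sigma_X(h)\sim\tilde C_d\,h^{-r},\qquad r=1-2d\in(0,1),\qquad \tilde C_d>0.\tag{2}$$
Let $\Delta,\Delta_1,\Delta_2,\dots$ be i.i.d. in $\{1,2,\dots\}$ and independent of $X$, and put $T_0=0$.

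The constants $c,C>0$ may depend on the laws of $X$ and $\Delta$ unless we say otherwise. We write $\asymp$ for two-sided bounds with such constants, valid for large $n$. For Karamata's theorems and Potter's bounds we refer to Bingham et al. (1987).

Put
$$\bar F(x)=P(\Delta>x),\qquad \mu(x)=\mathbb E(\Delta\wedge x),\qquad \nu(x)=\mathbb E(\Delta\wedge x)^2 .$$
For $n\ge1$, let $b_n$ be the largest solution of $x=n\mu(x)$, and set $b_0=1$. Then $b_1$ is the smallest possible gap, and $\mu(x)/x$ decreases strictly from $1$ to $0$ on $[b_1,\infty)$. Moreover $b_n/n$ is nondecreasing and $n\bar F(b_n)\le1$.

For a function $f$ on $\{0,1,\dots\}$, let
$$Q_n(f)=\sum_{i,j=1}^nf(|T_j-T_i|),\qquad\text{so that}\qquad Q_n(\sigma_X)=\operatorname{Var}\Big(\sum_{k=1}^nY_k\,\Big|\,T\Big).$$
With $\mathcal F_k=\sigma(\Delta_1,\dots,\Delta_k)$, we have $Q_n(f)-\mathbb EQ_n(f)=\sum_{k=2}^nD_k$, where the martingale differences are
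$$D_k=2\sum_{i=1}^{k-1}g_{n-k}(T_{k-1}-T_i,\Delta_k),\qquad g_l(y,x)=\sum_{h=0}^l\mathbb E\big[f(y+x+T_h)-f(y+\Delta+T_h)\big].\tag{3}$$

We compare $\sigma_X$ with
$$f_r(t)=(1+t)^{-r}=\int_0^\infty e^{-\lambda t}\,m(d\lambda),\qquad m(d\lambda)=\frac{\lambda^{r-1}e^{-\lambda}}{\Gamma(r)}\,d\lambda .$$
By (2), for every $\varepsilon>0$ we can write
$$\sigma_X=\tilde C_df_r+\varepsilon f^{(1)}+f^{(2)},\qquad |f^{(1)}|\le f_r,\qquad f^{(2)}\text{ finitely supported}.\tag{4}$$

Let $p(\lambda)=\mathbb Ee^{-\lambda\Delta}$, $q=1-p$ and $A_n=\sum_{h=0}^{n-1}p^h$. We will use the elementary bounds
$$\tfrac12\lambda\mu(1/\lambda)\le q(\lambda)\le\lambda\mu(1/\lambda),\qquad \tfrac12(n\wedge q^{-1})\le A_n\le n\wedge q^{-1},\qquad A_k\ge\tfrac knA_n\quad(k\le n).\tag{5}$$
Finally, define $R_n^0=Q_n(f_r)/\mathbb EQ_n(f_r)$ and
$$V_n=\int A_n\,dm,\qquad G_n(x)=\int e^{-\lambda x}A_n^2\,dm,\qquad \Psi_n=\frac{\operatorname{Var}G_n(\Delta)}{nV_n^2},\qquad \eta_n=\frac{G_n(0)}{nV_n}.$$

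**Proposition 1.** *For every gap distribution, every $r\in(0,1)$ and every $n\ge2$, the following hold with absolute constants.*

*(i) $nV_n\le\mathbb EQ_n(f_r)\le2nV_n$.*

*(ii) $\Psi_n\le\eta_n\le1$, $\ c\Psi_n\le\operatorname{Var}R_n^0\le C\Psi_n$, and $\mathbb E(R_n^0-1)^4\le C\Psi_n$.*

*(iii) $\|1/R_n^0\|_2\le6$.*

*Proof.* (i) For each $i$, the sum $\sum_jp^{|j-i|}$ lies between $A_n$ and $2A_n$.

(ii) We have $\operatorname{Var}e^{-\lambda\Delta}\le q\le1/A_n$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\operatorname{Var}G_n(\Delta)\le\Big(\int A_n^{3/2}dm\Big)^2\le V_nG_n(0).$$
Since $A_n\le n$, this gives $\Psi_n\le\eta_n\le1$.

For $f=f_r$, formula (3) reads $D_k=D_k(\Delta_k)$, where
$$D_k(x)=2\int(e^{-\lambda x}-p)\,B_kA_{n-k+1}\,dm,\qquad B_k=\sum_{i=1}^{k-1}e^{-\lambda(T_{k-1}-T_i)} .$$
Here $B_k$ is independent of $\Delta_k$, $\mathbb EB_k=A_{k-1}$, and $\|B_k\|_4\le\sum_{h<n}p^{h/4}\le4A_n$.

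The covariances $\operatorname{Cov}(e^{-\lambda\Delta},e^{-\lambda'\Delta})$ are nonnegative. Conditioning on $\Delta_k$ and using (5), we get
$$\mathbb ED_k^2\ge4\operatorname{Var}\int e^{-\lambda\Delta}A_{k-1}A_{n-k+1}\,dm\ge\frac{4(k-1)^2(n-k+1)^2}{n^4}\operatorname{Var}G_n(\Delta).$$
Summing over $k$ gives the lower bound on the variance.

The sign of $e^{-\lambda x}-e^{-\lambda x'}$ does not depend on $\lambda$. Minkowski's inequality therefore gives
$$\|D_k(x)\|_4\le8\,\mathbb E|G_n(x)-G_n(\Delta)|\le8nV_n .$$
Averaging over $x$, we obtain
$$\big\|\mathbb E(D_k^2|\mathcal F_{k-1})\big\|_2\le C\operatorname{Var}G_n(\Delta),\qquad \mathbb ED_k^4\le C(nV_n)^2\operatorname{Var}G_n(\Delta).$$
The first bound gives the upper bound on the variance. Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that
$$\mathbb E\Big(\sum D_k\Big)^4\le C\,\mathbb E\Big(\sum\mathbb E(D_k^2|\mathcal F_{k-1})\Big)^2+C\sum\mathbb ED_k^4 .$$
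Hence $\mathbb E(R_n^0-1)^4\le C(\Psi_n^2+\Psi_n)\le C\Psi_n$.

(iii) Fix $\lambda$ and let $Q^\lambda=\sum_{i,j}e^{-\lambda|T_j-T_i|}$. Given $T$, cut $\{1,\dots,n\}$ between $k-1$ and $k$ with probability $1-e^{-\lambda\Delta_k}$, independently for each $k$. Then $Q^\lambda$ is the conditional mean of the sum of the squared block sizes. By the Cauchy–Schwarz and Jensen inequalities,
$$Q^\lambda\ge\frac{n^2}{N_\lambda},\qquad N_\lambda=1+\sum_{k=2}^n(1-e^{-\lambda\Delta_k}).$$
Since $\|N_\lambda\|_2\le1+nq+\sqrt{nq}\le\frac32(1+nq)$, we get
$$\|\mathbb EQ^\lambda/Q^\lambda\|_2\le3A_n(1+nq)/n\le6 .$$
Now $R_n^0$ is a deterministic convex mixture of the variables $Q^\lambda/\mathbb EQ^\lambda$, and $x\mapsto x^{-2}$ is convex. This proves (iii). ∎

We next express these quantities through $b_n$. For $h\ge1$, the interval $I_h=(1/(2b_h),1/b_h]$ satisfies
$$m(I_h)\ge cb_h^{-r},\qquad\text{and on }I_h:\quad q\le1/h,\qquad A_n\ge h/2\ \text{ for }n\ge h.\tag{6}$$
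These intervals are disjoint when $h$ runs through the powers of $2$. By (5), $A_n(\lambda)$ is comparable to $1+\sum_{h=2}^n\mathbf 1_{\{\lambda\le1/b_h\}}$. Thus, for every gap distribution,
$$V_n\asymp v_n:=\sum_{h=1}^nb_h^{-r},\qquad G_n(0)\ge cn^2b_n^{-r}.\tag{7}$$

To obtain exact orders we use one of two assumptions.

**(RV)** $\bar F$ is regularly varying with index $-\alpha$, where $0<\alpha<1$.

**(SV)** $\mu$ is slowly varying and $\Delta$ is not constant.

Assumption (SV) covers all non-constant gaps with finite mean, and all regularly varying tails with $\alpha=1$. The sequence $b_n$ is regularly varying, with index $1/\alpha$ under (RV) and index $1$ under (SV). Under (RV) we also have $n\bar F(b_n)\to1-\alpha$. Put
$$\psi_n=\begin{cases}\dfrac1{nv_n^2}\displaystyle\sum_{h=1}^nh^2b_h^{-2r}&\text{under (RV)},\\[3mm] \dfrac{n\,\nu(b_n)}{b_n^2}&\text{under (SV)},\end{cases}\qquad\qquad w_n=nv_n^2\psi_n.\tag{8}$$
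Under (RV), $w_n$ is increasing. Under (SV), $v_n\asymp nb_n^{-r}$, and since $\nu\ge\mu^2$,
$$w_n\asymp(nb_n^{-r})^2\,\frac{\nu(b_n)}{\mu(b_n)^2}\to\infty.\tag{9}$$

Condition (2) gives neither monotonicity nor smoothness of $\sigma_X$. The next lemma, proved in Section 4, deals with this.

**Lemma 1.** *Assume (RV) or (SV). For large $n$:*

*(i) $\operatorname{Var}G_n(\Delta)\ge cw_n$;*

*(ii) $\operatorname{Var}Q_n(f)\le Cnw_n$, uniformly over all $f$ with $|f|\le f_r$;*

*(iii) if $(w_n)$ is bounded, then $\operatorname{Var}Q_n(\sigma_X)\ge cn$.*

**Proposition 2.** *Under (RV) or (SV), $\Psi_n\asymp\psi_n$ and $\operatorname{Var}Q_n(\sigma_X)\asymp nw_n$.*

*Proof.* Proposition 1 and Lemma 1(i)–(ii) give $\operatorname{Var}Q_n(f_r)\asymp nw_n$, which is the first claim. Lemma 1(ii) also gives the upper bound for $\sigma_X$.

If $(w_n)$ is bounded, the lower bound is Lemma 1(iii). Otherwise $w_n\to\infty$, and we use (4). The martingale differences of $Q_n(f^{(2)})$ are bounded, because $T_h\ge h$. So the standard deviation of $Q_n(\sigma_X)$ is at least $(c-C\varepsilon)\sqrt{nw_n}-C_\varepsilon\sqrt n$. It remains to take $\varepsilon$ small. ∎

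## 3 Normal approximation of the sums of the sampled process

From now on,
$$X_t=\sum_{i\ge0}a_i\epsilon_{t-i},\qquad a_i\sim C_d\,i^{d-1},\qquad 0<d<\tfrac12,\quad C_d>0,\tag{10}$$
where the $\epsilon_j$ are i.i.d. with mean $0$, variance $1$ and $\mathbb E|\epsilon_0|^3<\infty$. Then (2) holds (Giraitis et al., 2012, Proposition 3.2.1). Set
$$S_n=\frac{\sum_{k=1}^nY_k}{\sqrt{\mathbb EQ_n(\sigma_X)}},\qquad S_n'=\frac{\sum_{k=1}^nY_k}{\sqrt{Q_n(\sigma_X)}},\qquad R_n=\frac{Q_n(\sigma_X)}{\mathbb EQ_n(\sigma_X)},$$
so that $S_n=\sqrt{R_n}\,S_n'$. Let $N$ be standard normal and independent of everything else, with distribution function $\Phi$. For a random variable $\xi$, define
$$\delta(\xi)=\sup_x|P(\xi\le x)-\Phi(x)|,\qquad \delta^*(\xi)=\inf_{u>0,\ v\in\mathbb R}\delta(u\xi+v).$$

The following lemma is also proved in Section 4. Its upper bound is classical.

**Lemma 2.** *Let $R>0$ satisfy $\mathbb ER=1$. For every $M>0$,*
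$$c_M\operatorname{Var}(R\wedge M)\le\delta^*(\sqrt RN)\le\delta(\sqrt RN)\le C\operatorname{Var}R,$$
*where $C$ is absolute and $c_M>0$ depends only on $M$.*

We now give a quantitative form of Proposition 2 of Ould Haye and Philippe (2025).

**Proposition 3.** *With constants that do not depend on the gap distribution,*
$$cQ_n(f_r)\le Q_n(\sigma_X)\le CQ_n(f_r),\tag{11}$$
$$\delta(S_n')+\sup_x\big|P(S_n\le x)-P(\sqrt{R_n}N\le x)\big|\le Cn^{-1/2}.\tag{12}$$

*Proof.* Put $a_i=0$ for $i<0$, and let $\bar a_i=(1+i)^{d-1}$ for $i\ge0$ and $\bar a_i=0$ otherwise. Write
$$d_j=\sum_{k=1}^na_{T_k-j},\qquad \bar d_j=\sum_{k=1}^n\bar a_{T_k-j}.$$
Then $\sum_kY_k=\sum_jd_j\epsilon_j$ and $Q_n(\sigma_X)=\sum_jd_j^2$. The sum $\sum_i\bar a_i\bar a_{i+t}$ is comparable to $f_r(t)$ for all $t\ge0$, so $\sum_j\bar d_j^2$ is comparable to $Q_n(f_r)$. As $|d_j|\le C\bar d_j$, the upper bound in (11) follows.

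For the lower bound, choose $i_0$ such that $a_i>0$ for $i\ge i_0$, and let
$$\tilde a_i=(1-z)\sum_{l\ge0}z^la_{i+l}.$$
Since $\sum a_i=\infty$, we can fix $z\in(0,1)$ such that $\tilde a_i>0$ for $0\le i\le i_0$. We also have $\tilde a_i\ge(1-z)a_i$ for $i\ge i_0$, and $\tilde a_i=z^{-i}\tilde a_0>0$ for $i<0$. Thus $\tilde a\ge c\bar a$, and
$$0\le c\bar d_j\le(1-z)\sum_{l\ge0}z^ld_{j-l}.$$
Taking $\ell^2$ norms completes the proof of (11).

For (12) we estimate $\sum_j|d_j|^3$. The first step resembles the proof of Lemma 2 in Ould Haye and Philippe (2026). Let $U_k=\sum_{l=1}^nf_r(|T_l-T_k|)$. For $s,t\ge0$ we have $\sum_i\bar a_i\bar a_{i+s}\bar a_{i+s+t}\le Cf_r(s)\bar a_t$. Expanding the cube and calling the middle index $k$, we get
$$\sum_j|d_j|^3\le C\sum_{k=1}^nU_k\sum_{l=k}^n(1+T_l-T_k)^{d-1}.$$
The integers $1+T_l-T_k$ are distinct. Splitting them at $L=U_k^{1/(2d)}$ bounds the inner sum by $L^d/d+L^{-d}U_k\le CU_k^{1/2}$. Since $\sum_kU_k=Q_n(f_r)$, the Cauchy–Schwarz inequality and (11) give
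$$\Lambda_n:=\frac{\sum_j|d_j|^3}{(\sum_jd_j^2)^{3/2}}\le C\,\frac{(\sum_kU_k^2)^{1/2}}{Q_n(f_r)}.$$
Now $\|U_k\|_2\le2\sum_{h<n}\int p^{h/2}dm\le4V_n$, and $\|1/Q_n(f_r)\|_2\le6/(nV_n)$ by Proposition 1. Hence $\mathbb E\Lambda_n\le Cn^{-1/2}$.

The Berry–Esseen theorem for independent summands gives
$$\sup_x|P(S_n'\le x\mid T)-\Phi(x)|\le C\Lambda_n .$$
Apply this at $x$ and at $x/\sqrt{R_n}$, and take expectations. ∎

For $r<\alpha<1$, let $(L_x)$ be an $\alpha$-stable subordinator and put
$$Z(\alpha,d)=\frac{I}{\mathbb EI},\qquad I=\int_{[0,1]^2}|L_x-L_y|^{-r}\,dx\,dy .$$
Theorem 1(ii) of Ould Haye and Philippe (2025) states that $S_n\to\sqrt{Z(\alpha,d)}\,N$ in distribution under (RV) with $r<\alpha<1$. We write $\sigma_Y(h)=\mathbb E\sigma_X(T_h)$ for the covariance function of $Y$.

**Theorem 1.** *Let $X$ be the linear process (10), and let $r=1-2d$.*

*(i) Under (RV) or (SV), for large $n$,*
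$$c\psi_n-Cn^{-1/2}\le\delta^*(S_n)\le\delta(S_n)\le C(\psi_n+n^{-1/2}).$$
*If the innovations are Gaussian, then $\delta^*(S_n)\asymp\delta(S_n)\asymp\psi_n$.*

*(ii) For every gap distribution such that $\mathbb E\Delta=\infty$ and $\sum_h|\sigma_Y(h)|=\infty$,*
$$\sum_{n\ge1}\frac{\sqrt{\delta^*(S_n)}}{n}=\infty.$$
*In particular, for each $\varepsilon>0$, $\delta^*(S_n)>(\log n)^{-2-\varepsilon}$ for infinitely many $n$.*

*(iii) Let $e_n>0$ be slowly varying, with $e_n\to0$ and $\sum_ne_n/n=\infty$. There is a gap distribution satisfying the assumptions of (ii) for which $\delta^*(S_n)\asymp\delta(S_n)\asymp e_n^2$.*

*(iv) With absolute constants, on the whole triangle $0<r<\alpha<1$,*
$$\delta^*\big(\sqrt{Z(\alpha,d)}N\big)\asymp\delta\big(\sqrt{Z(\alpha,d)}N\big)\asymp\operatorname{Var}Z(\alpha,d)\asymp\frac{(1-\alpha)\,r^2(\alpha-r)^2}{\alpha^4}.$$

For Pareto tails $\bar F(x)\sim cx^{-\alpha}$, formula (8) gives the following orders.

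| Tail index | Limit of $S_n$ | Order of $\psi_n$ |
|---|---|---|
| $0<\alpha<2r/3$ | normal | $n^{-1}$ |
| $\alpha=2r/3$ | normal | $n^{-1}\log n$ |
| $2r/3<\alpha<r$ | normal | $n^{2-2r/\alpha}$ |
| $\alpha=r$ | normal | $(\log n)^{-2}$ |
| $r<\alpha<1$ | NVM | $1$ |
| $\alpha=1$ | normal | $(\log n)^{-1}$ |
| $1<\alpha<2$ | normal | $n^{1-\alpha}$ |
| $\alpha=2$ | normal | $n^{-1}\log n$ |
| $\alpha>2$ | normal | $n^{-1}$ |

**Remark 1.** For $4r/5<\alpha<3/2$ we have $n^{1/2}\psi_n\to\infty$, so the table gives the exact order of the error for non-Gaussian innovations too. The table also shows that neither assumption in (ii) can be dropped.

**Proof of Theorem 1.** By Lemma 2 and Proposition 3,
$$c_M\operatorname{Var}(R_n\wedge M)-Cn^{-1/2}\le\delta^*(S_n)\le\delta(S_n)\le C\operatorname{Var}R_n+Cn^{-1/2}.\tag{13}$$
For Gaussian innovations, $S_n$ has the law of $\sqrt{R_n}N$ and the terms $n^{-1/2}$ are absent.

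By (11), $R_n\le C_1R_n^0$ for some $C_1$. If $R_n>M\ge2C_1$, then $R_n^0-1\ge R_n^0/2\ge R_n/(2C_1)$. Hence, for all $M\ge2C_1$,
$$(R_n-M)_+\le\frac{4C_1^2}{M}(R_n^0-1)^2.\tag{14}$$

**Proof of (i).** We have $\mathbb EQ_n(\sigma_X)\asymp nv_n$, so Proposition 2 gives $\operatorname{Var}R_n\asymp\psi_n\asymp\Psi_n$. By (14) and Proposition 1(ii),
$$\|(R_n-M)_+\|_2\le CM^{-1}\sqrt{\psi_n}.$$
For a large fixed $M$, it follows that $\operatorname{Var}(R_n\wedge M)\ge c\psi_n$. Now apply (13).

**Proof of (ii).** Let $\rho(h)=\mathbb Ef_r(T_h)=\int p^hdm$. Since $T_h\ge h$, (2) gives $\sigma_Y(h)\sim\tilde C_d\rho(h)$. So $\sum_h|\sigma_Y(h)|=\infty$ is equivalent to $V_n=\sum_{h<n}\rho(h)\to\infty$.

*Step 1: the effect of long gaps.* For an integer $K=2^l$ to be chosen, let
$$\pi_n=\bar F(Kb_n)>0,\qquad J=\sum_{k=2}^n\big(\mathbf 1_{\{\Delta_k>Kb_n\}}-\pi_n\big).$$
Then
$$-\operatorname{Cov}(Q_n(\sigma_X),J)=2\pi_n\sum_{1\le i<k\le j\le n}\Big[\sigma_Y(j-i)-\mathbb E\big(\sigma_X(T_j-T_i)\mid\Delta_k>Kb_n\big)\Big].$$
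Both $p$ and $A_n$ decrease in $\lambda$, so they are positively correlated under $m$. With (5), this gives
$$\sum_{i<k\le j}\rho(j-i)=\sum_{k=2}^n\int pA_{k-1}A_{n-k+1}\,dm\ge cn\int pA_n^2\,dm\ge cn\rho(1)G_n(0).$$
The terms $\sigma_Y(j-i)$ therefore sum to at least $cnG_n(0)-Cn$, and $G_n(0)\ge V_n\to\infty$. By (7), the conditional expectations sum to at most
$$Cn^3(Kb_n)^{-r}\le CK^{-r}nG_n(0).$$
Fix $K$ large. For large $n$ we obtain $-\operatorname{Cov}(R_n,J)\ge cn\pi_n\eta_n$.

Next, $J\ge-n\pi_n$, and $\mathbb E(R_n-M)_+\le C\eta_n/M$ by (14) and Proposition 1(ii). For a large fixed $M$, therefore,
$$-\operatorname{Cov}(R_n\wedge M,J)=-\operatorname{Cov}(R_n,J)+\mathbb E\big[(R_n-M)_+J\big]\ge cn\pi_n\eta_n .$$
Since $\operatorname{Var}J\le n\pi_n\le1$, we get
$$\operatorname{Var}(R_n\wedge M)\ge cn\pi_n\eta_n^2\ge c(n\pi_n\eta_n)^2.$$
By (13), $\sqrt{\delta^*(S_n)}+n^{-1/4}\ge cn\pi_n\eta_n$. It remains to show that $\sum_n\pi_n\eta_n=\infty$.

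*Step 2: dyadic scales.* Put
$$t_j=b_{2^j},\qquad\beta_j=2^j\bar F(t_j),\qquad y_j=2^jt_j^{-r},\qquad\theta_j=\frac{y_j}{y_0+\dots+y_j}.$$
Note that $v_{2^j}\le y_0+\dots+y_j$. If $2^{j-l-1}<n\le2^{j-l}$, then $Kb_n\le b_{Kn}\le t_j$, so $\pi_n\ge2^{-j}\beta_j$. For the same $n$, (7) gives $\eta_n\ge cnb_n^{-r}/v_n\ge c\theta_j$. It therefore suffices to prove
$$\sum_j\theta_j\beta_j=\infty.\tag{15}$$

We have
$$\mu(t_{j+1})-\mu(t_j)\le t_{j+1}\bar F(t_j)=2\beta_j\,\mu(t_{j+1}).\tag{16}$$
If a positive sequence $s_j$ increases to infinity, then $\sum_j(1-s_j/s_{j+1})=\infty$. Apply this to $\mu(t_j)$, using $\mathbb E\Delta=\infty$, and to $y_0+\dots+y_j$, using $V_n\to\infty$. We get
$$\sum_j\beta_j=\infty,\qquad\sum_j\theta_j=\infty.\tag{17}$$

*Step 3: the two series cannot diverge on separate scales.* By (16), the ratio
$$\frac{y_{j+1}}{y_j}=2^{2d}\Big(\frac{\mu(t_j)}{\mu(t_{j+1})}\Big)^r$$
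lies between $2^{2d}(1-2\beta_j)$ and $2$. Choose $\varepsilon>0$ with $(1+\varepsilon)(1+2\varepsilon)\le2^{2d}$. Then
$$\theta_{j+1}\ge\frac{2^{2d}(1-2\beta_j)\theta_j}{1+2\theta_j}\ge(1+\varepsilon)(\theta_j\wedge\varepsilon)-4\theta_j\beta_j.\tag{18}$$
Suppose that (15) fails. Then $4\theta_j\beta_j\le\varepsilon^2$ for all $j\ge j_0$, and there are two cases.

If $\theta_j\ge\varepsilon$ for some $j\ge j_0$, then by (18) this holds for all later $j$. Hence $\sum_j\beta_j<\infty$.

Otherwise, (18) gives $\varepsilon\theta_j\le\theta_{j+1}-\theta_j+4\theta_j\beta_j$ for all $j\ge j_0$. Hence $\sum_j\theta_j<\infty$.

Both cases contradict (17), so (15) holds.

**Proof of (iii).** The sequence $E_n=\exp(\sum_{h\le n}e_h/h)$ is slowly varying and tends to infinity. So $s_n=(n/(e_nE_n))^{1/r}$ is regularly varying with index $1/r$. Its inverse $\tau(x)=\inf\{n\ge1:s_n>x\}$ is nondecreasing and regularly varying with index $r$, and $\tau(s_n)\sim n$ (Bingham et al., 1987, Theorem 1.5.12).

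Define the gap distribution by $\bar F(k)=1/\tau(k)$ for integers $k\ge1$. Then (RV) holds with $\alpha=r$, so $\mathbb E\Delta=\infty$ and $b_n\asymp s_n$. Thus
$$b_n^{-r}\asymp e_nE_n/n\sim E_n-E_{n-1}.$$
It follows that $V_n\asymp v_n\asymp E_n\to\infty$, so $\sigma_Y$ is not summable. Finally,
$$\psi_n\asymp\frac1{nE_n^2}\sum_{h\le n}e_h^2E_h^2\sim e_n^2 .$$
Since $n^{-1/2}=o(e_n^2)$, part (i) gives the claim.

**Proof of (iv).** Take Gaussian innovations and the Sibuya gap distribution, defined by $q(\lambda)=(1-e^{-\lambda})^\alpha$. It satisfies (RV). Write $Z=Z(\alpha,d)$.

The limit theorem quoted above gives $\mathbb Ee^{-t^2R_n/2}\to\mathbb Ee^{-t^2Z/2}$ for all $t$, so $R_n\to Z$ in distribution. As $V_n\to\infty$, (4) gives $\mathbb E|R_n-R_n^0|\to0$. By Proposition 1(ii) and Fatou's lemma,
$$\operatorname{Var}R_n^0\to\operatorname{Var}Z,\qquad\mathbb E(Z-1)^4\le C\operatorname{Var}Z,$$
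with $C$ absolute. Also $(Z-M)_+\le4(Z-1)^2/M$ for $M\ge2$. Lemma 2, with a large absolute $M$, now shows that both distances are comparable to $\operatorname{Var}Z$. It remains to evaluate $\lim\Psi_n$.

Put $\vartheta=r/\alpha$ and substitute $\lambda=(s/n)^{1/\alpha}$ and $\lambda'=(t/n)^{1/\alpha}$. Then $m(d\lambda)$ is proportional to $s^{\vartheta-1}e^{-\lambda}ds$, and
$$\frac{A_n(\lambda)}n\to A(s)=\frac{1-e^{-s}}s,\qquad n\operatorname{Cov}(e^{-\lambda\Delta},e^{-\lambda'\Delta})\to\mathcal K(s,t)=s+t-(s^{1/\alpha}+t^{1/\alpha})^\alpha .$$
Since $s/(1+\lambda)\le nq(\lambda)\le s$, these two sequences are bounded by $(1+\lambda)(1\wedge s^{-1})$ and $\sqrt{st}$ respectively. Dominated convergence gives
$$\lim_n\Psi_n=\frac{\iint\mathcal K(s,t)A(s)^2A(t)^2(st)^{\vartheta-1}\,ds\,dt}{\big(\int A(s)s^{\vartheta-1}\,ds\big)^2}.$$
The integral in the denominator is comparable to $1/(\vartheta(1-\vartheta))$.

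The kernel $\mathcal K$ is positive semidefinite and nondecreasing in each variable, and $\mathcal K(s,s)=(2-2^\alpha)s$. Therefore
$$(1-\alpha)(s\wedge t)\le\mathcal K(s,t)\le2(1-\alpha)\sqrt{st}.$$
So the numerator is comparable to $1-\alpha$, uniformly in $\vartheta\in(0,1)$. This gives $\operatorname{Var}Z\asymp(1-\alpha)\vartheta^2(1-\vartheta)^2$, as claimed. ∎

## 4 Proofs of Lemmas 1 and 2

We write $\varphi(\theta)=\mathbb Ee^{i\theta\Delta}$. For integers $x>b_1$ and for $0<\lambda\le1/b_1$,
$$e^{-\lambda b_1}-e^{-\lambda x}\ge c\,(1\wedge\lambda x).\tag{19}$$

**Proof of Lemma 1(i).** Under (RV), $q$ is regularly varying at $0$ with index $\alpha$. Also
$$\operatorname{Cov}(e^{-\lambda\Delta},e^{-\lambda'\Delta})=q(\lambda)+q(\lambda')-q(\lambda+\lambda')-q(\lambda)q(\lambda').$$
Since $u^\alpha+v^\alpha>(u+v)^\alpha$, the uniform convergence theorem shows that this covariance is at least $c/h$ on $I_h\times I_h$, for $h\ge h_0$. It is nonnegative everywhere. By (6),
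$$\operatorname{Var}G_n(\Delta)\ge c\sum_{h=2^j\in[h_0,n]}h^3b_h^{-2r}\ge cw_n .$$

Under (SV), integrating (19) over $I_n$ gives, for integers $x>b_1$,
$$G_n(b_1)-G_n(x)\ge cn^2b_n^{-r}\big(1\wedge(x/b_n)\big).$$
Since $P(\Delta>b_1)>0$,
$$\operatorname{Var}G_n(\Delta)\ge P(\Delta=b_1)\,\mathbb E\big(G_n(b_1)-G_n(\Delta)\big)^2\ge cn^4b_n^{-2r-2}\nu(b_n)\ge cw_n .$$

**Proof of Lemma 1(ii) under (RV).**

*Step 1: a smoothing estimate.* Potter's bounds give $hq(u/b_h)\ge cu^{\alpha/2}$ for $1\le u\le b_h$. Hence, for fixed $c',s>0$,
$$\int_0^\infty e^{-c'hq(\lambda)}\lambda^{s-1}e^{-\lambda}\,d\lambda\le Cb_h^{-s}.\tag{20}$$
With $s=2r$ this gives $\|f_r(T_h)\|_2\le Cb_h^{-r}$, as in Lemma 1(i) of Ould Haye and Philippe (2025). Thus
$$\|f_r(y+T_h)\|_2\le Cf_r(y+b_h),\qquad y\ge0,\ h\ge0.\tag{21}$$

Let $\kappa$ be the greatest common divisor of the differences of the possible gaps. Then $|\varphi|$ has period $2\pi/\kappa$, and $|\varphi(\theta)|<1$ for $0<|\theta|\le\pi/\kappa$. For small $\theta>0$,
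$$1-|\varphi(\theta)|^2=\mathbb E\big[1-\cos\theta(\Delta-\Delta_1)\big]\ge cP\big(1/\theta<\Delta-b_1\le2/\theta\big)\ge cq(\theta).$$
So $1-|\varphi(\theta)|^2\ge cq(|\theta|)$ on $[-\pi/\kappa,\pi/\kappa]$. For $v\in\kappa\mathbb Z$ and $h\ge1$, Fourier inversion, periodicity and (20) give
$$\sup_t|P(T_h=t-v)-P(T_h=t)|\le C|v|\,b_h^{-2}.$$

Fix $\beta\in(\alpha/(2-\alpha),\alpha)$ and put $\gamma=\beta/(1+\beta)$, so that $\alpha/2<\gamma<\alpha$. For $K\ge1$,
$$P(T_h>Kb_h)\le\frac{h\mu(Kb_h)}{Kb_h}\le CK^{-\beta},\qquad\sum_{0\le t\le2Kb_h}f_r(y+t)\le CKb_h\,f_r(y+b_h).$$
Let $|f|\le f_r$, and let $v\in\kappa\mathbb Z$ with $0<v\le b_h$. Splitting the sum over $t$ at $2Kb_h$ gives
$$|\mathbb Ef(y+v+T_h)-\mathbb Ef(y+T_h)|\le Cf_r(y+b_h)\big(Kv/b_h+K^{-\beta}\big).$$
Take $K=(b_h/v)^{1/(1+\beta)}$. When $v>b_h$ or $h=0$, use (21) instead. With $\xi_h(x)=(1\wedge(x/b_h))^\gamma$, we obtain, for all possible gaps $x,x'$ and all integers $y,h\ge0$,
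$$|\mathbb Ef(y+x+T_h)-\mathbb Ef(y+x'+T_h)|\le Cf_r(y+b_h)\,\xi_h(|x-x'|).\tag{22}$$

*Step 2: summation over $h$.* Insert (22) into (3), and use $\xi_h(|x-x'|)\le\xi_h(x)+\xi_h(x')$. Conditionally on $\Delta_k$, apply Minkowski's inequality and (21). This gives
$$\|D_k\|_2\le C\Big\|\sum_{h=1}^nH_h\,\xi_h(\Delta)\Big\|_2,\qquad H_h=hb_h^{-r}+\sum_{i=h}^nb_i^{-r}.$$
The term $h=0$ has been absorbed into the term $h=1$, since $\xi_1(\Delta)=1$.

As $\gamma<\alpha<2\gamma$, Karamata's theorem and Potter's bounds give, for $h\le l$ and some $\varepsilon>0$,
$$\mathbb E\,\xi_h(\Delta)\xi_l(\Delta)\le b_l^{-\gamma}\,\mathbb E\big[\xi_h(\Delta)\Delta^\gamma\big]\le\frac Ch\Big(\frac{b_h}{b_l}\Big)^\gamma\le\frac{C}{\sqrt{hl}}\Big(\frac hl\Big)^\varepsilon .$$
By Schur's test with weights $h^{-1/2}$, this symmetric matrix is bounded on $\ell^2$. So $\mathbb ED_k^2\le C\sum_hH_h^2$. The dual Hardy inequality
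$$\sum_h\Big(\sum_{i\ge h}x_i\Big)^2\le4\sum_hh^2x_h^2$$
now gives $\mathbb ED_k^2\le Cw_n$. Summing over $k$ proves the claim.

**Proof of Lemma 1(ii) under (SV).** Dividing the gaps by their greatest common divisor, and rescaling the argument of $f$, we may assume that this divisor is $1$.

*Step 1: two Fourier estimates.* Since $x\bar F(x)\le2(\mu(x)-\mu(x/2))=o(\mu(x))$, we have
$$\nu(x)=2\int_0^xy\bar F(y)\,dy=o(x\mu(x)).$$
The inequality $|\sin y-y\wedge1|\le2(y\wedge1)^2$, valid for $y\ge0$, then gives $\operatorname{Im}\varphi(\theta)\sim\theta\mu(1/\theta)$ as $\theta\downarrow0$. Hence
$$|1-\varphi(\theta)|\ge c|\theta|\,\mu(1/|\theta|),\qquad0<|\theta|\le\pi.\tag{23}$$
We also have $1-|\varphi(\theta)|^2\le4\theta^2\nu(1/|\theta|)$. The function $\nu/\mu^2$ is nondecreasing, because its derivative is $2\bar F(x)(x\mu-\nu)/\mu^3\ge0$. Treating $|\theta|\le1/b_n$ and $|\theta|>1/b_n$ separately, we get
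$$\sup_{l<n}\ \sup_\theta\Big|\sum_{h=0}^l\varphi(\theta)^h\Big|^2\big(1-|\varphi(\theta)|^2\big)\le C\frac{\nu(b_n)}{\mu(b_n)^2}.\tag{24}$$

Let $u(y)=\sum_{h\ge0}P(T_h=y)$, whose generating function is $1/(1-\mathbb Ez^\Delta)$. For $z=e^{i\theta-1/L}$ with $L\ge1$, we have $|\mathbb Ez^\Delta|\le p(1/L)$ and $|\mathbb Ez^\Delta-\varphi(\theta)|\le q(1/L)$. So
$$|1-\mathbb Ez^\Delta|\ge\max\big(q(1/L),\tfrac12|1-\varphi(\theta)|\big).$$
Parseval's identity, (23) and Karamata's theorem give
$$\sum_{y\le L}u(y)^2\le\frac{C}{Lq(1/L)^2}+C\int_{1/L}^\pi\frac{d\theta}{\theta^2\mu(1/\theta)^2}\le\frac{CL}{\mu(L)^2}.\tag{25}$$

*Step 2: functions supported in $[0,L]$.* If $g$ vanishes beyond $L$, the renewal property and the Cauchy–Schwarz inequality give
$$\mathbb E\Big(\sum_{i\ge0}|g(T_i)|\Big)^2\le2\sum_{0\le y,y'\le L}u(y)u(y')\,|g(y)g(y+y')|\le2\|g\|_{\ell^2}^2\sum_{y\le L}u(y)^2 .$$
Let $f$ be supported in $[0,L]$, and extend it by zero to $\mathbb Z$. By Parseval's identity, the function $g_l$ in (3) satisfies
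$$\sum_{y\in\mathbb Z}\mathbb E\,g_l(y,\Delta)^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat f|^2\,\Big|\sum_{h=0}^l\varphi^h\Big|^2(1-|\varphi|^2)\,d\theta .$$
Combining these two displays with (3), (24) and (25), we obtain
$$\operatorname{Var}Q_n(f)\le Cn\,\frac{L}{\mu(L)^2}\,\|f\|_{\ell^2}^2\,\frac{\nu(b_n)}{\mu(b_n)^2}.\tag{26}$$

*Step 3: general $|f|\le f_r$.* Split $f\mathbf 1_{[0,2b_n]}$ into pieces on which $L/2\le1+t<L$, where $L\le6b_n$ runs through the powers of $2$. Each piece has squared $\ell^2$ norm at most $CL^{1-2r}$, and
$$\sum_L\frac{L^{1-r}}{\mu(L)}\le C\frac{b_n^{1-r}}{\mu(b_n)}=Cnb_n^{-r}.$$
By (26), Minkowski's inequality and (9), $\operatorname{Var}Q_n(f\mathbf 1_{[0,2b_n]})\le Cnw_n$.

The remaining part of $Q_n(f)$ is bounded in absolute value by $n^2b_n^{-r}\mathbf 1_{\{T_n>2b_n\}}$. The sum $\sum_{k\le n}(\Delta_k\wedge b_n)$ has mean $b_n$, so Chebyshev's inequality gives
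$$P(T_n>2b_n)\le n\bar F(b_n)+n\nu(b_n)/b_n^2\le2\psi_n.$$
The second moment of this part is therefore at most $2n^4b_n^{-2r}\psi_n\le Cnw_n$.

**Proof of Lemma 1(iii).** If $(w_n)$ is bounded, then (RV) holds and $r/\alpha\ge3/2$. For a possible gap $x$, put
$$\Sigma_f(x)=\sum_{l\ge0}(l+1)\big[\mathbb Ef(b_1+T_l)-\mathbb Ef(x+T_l)\big],\qquad B(x)=\sum_{l:\,b_l\le x}(l+1)b_l^{-r}.$$
Since $(r+\gamma)/\alpha>2$, (22) and Karamata's theorem show that for $|f|\le f_r$ the series converges absolutely, with
$$|\Sigma_f(x)|\le C\sum_l(l+1)b_l^{-r}\xi_l(x)\le CB(x).\tag{27}$$
By (3), as $k\to\infty$ and $n-k\to\infty$,
$$\mathbb E(D_k\mid\Delta_k=b_1)-\mathbb E(D_k\mid\Delta_k=x)\to2\Sigma_f(x).$$
It is therefore enough to find one possible gap $x$ with $\Sigma_{\sigma_X}(x)\ne0$. Indeed, we then have $\mathbb ED_k^2\ge c$ for $n/3\le k\le2n/3$ and large $n$.

Suppose first that $B$ is bounded. By (21), the series $\sum_l(l+1)\mathbb E\sigma_X(x+T_l)$ converges absolutely. It is positive for large $x$ and tends to $0$ as $x\to\infty$. So it is not constant on the unbounded support of $\Delta$, and $\Sigma_{\sigma_X}$ does not vanish identically there.

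Suppose next that $B(x)\to\infty$. By (6) and (19), for large $x$,
$$\Sigma_{f_r}(x)=\int\big(e^{-\lambda b_1}-e^{-\lambda x}\big)q^{-2}\,dm\ge c\sum_{h=2^j:\,b_h\le x}h^2b_h^{-r}\ge cB(x).$$
In the decomposition (4), $\Sigma_{f^{(2)}}$ is bounded. Together with (27), this gives $\Sigma_{\sigma_X}(x)\ge(c-C\varepsilon)B(x)-C_\varepsilon$, which is positive for small $\varepsilon$ and large $x$. ∎

**Proof of Lemma 2.** Let $g(v)=\Phi(x/\sqrt v)$. The functions $g$, $vg'(v)$ and $v^2g''(v)$ are bounded uniformly in $x$. Using Taylor's formula for $v\ge1/2$ and boundedness for $v<1/2$, we get
$$|g(v)-g(1)-g'(1)(v-1)|\le C(v-1)^2 .$$
Taking $v=R$ and expectations proves the upper bound.

For the lower bound, suppose that $\xi=\sqrt RN$ is within Kolmogorov distance $\varepsilon$ of $\mathcal N(a,s^2)$. By symmetry, it is within $\varepsilon$ of $\mathcal N(-a,s^2)$. It is then within $\varepsilon$ of $\mathcal N(0,s^2)$, whose distribution function lies between the other two. Put
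$$W=(1+R)^{-1/2},\qquad w=(1+s^2)^{-1/2},\qquad\chi(t)=\frac{t}{\sqrt{2-t^2}}.$$
Then $\mathbb Ee^{-\xi^2/2}=\mathbb EW$ and $\mathbb Ee^{-\xi^2}=\mathbb E\chi(W)$. Both test functions have total variation $2$, so
$$|\mathbb EW-w|\le2\varepsilon,\qquad|\mathbb E\chi(W)-\chi(w)|\le2\varepsilon .$$
On $[0,1]$ we have $0\le\chi'\le2$ and $\chi''(t)\ge t$. By Jensen's inequality, $\mathbb EW\ge2^{-1/2}$. Taylor's formula with integral remainder at $\mathbb EW$ now gives
$$6\varepsilon\ge\mathbb E\chi(W)-\chi(\mathbb EW)\ge\tfrac13\,\mathbb EW\cdot\operatorname{Var}W\ge\frac{\operatorname{Var}W}{3\sqrt2}.$$
Finally, $R\wedge M=(W^{-2}-1)\wedge M$ is a Lipschitz function of $W$ with constant $2(1+M)^{3/2}$. Hence $\operatorname{Var}(R\wedge M)\le4(1+M)^3\operatorname{Var}W$, which proves the lower bound. ∎
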